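# On the Minimaxity Threshold for a Bounded Normal Mean: Monotonicity and a Two-Term Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the mean of a $p$-variate normal distribution with identity covariance matrix be restricted to the ball of radius $m$ about the origin. Under squared error loss, the Bayes estimator $\delta_{BU}$ for the uniform prior on the boundary is minimax exactly when $m$ is at most a threshold $m_0(p)$. Marchand and Perron proved that $m_0(p)\ge\sqrt p$ and conjectured that $m_0(p)/\sqrt p$ increases with $p$. We prove their conjecture. It yields $m_0(p)\ge m_0(1)\sqrt p$, with the optimal constant $m_0(1)\approx1.0567$. We also prove that $|m_0(p)^2-\kappa^2p+\beta|<2/p$ for every $p\ge1$, where $\kappa^2\approx1.32472$ and $\beta\approx0.42115$ are explicit algebraic numbers. Consequences for the minimax risk at radii $m\le m_0(p)$ are given.

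*AMS subject classifications.* 62C20, 62F10, 62F15, 62F30

*Keywords and phrases:* Bounded normal mean, least favourable prior, reverse martingale, convex order, modified Bessel functions

## 1 Introduction

We observe $X\sim N_p(\theta,I_p)$ and wish to estimate $\theta$ with loss $\|\delta-\theta\|^2$, knowing that $\|\theta\|\le m$. Let $\delta_{BU}$ be the posterior mean for the uniform prior on the sphere $\|\theta\|=m$. This estimator is minimax if and only if $m\le m_0(p)$, for a threshold $m_0(p)$ that has no known closed form. The question addressed here is how the threshold depends on the dimension.

Casella and Strawderman (1981) found $m_0(1)\approx1.05674$, and Berry (1990) characterized $m_0(p)$ and computed it for $p=2,3$. Marchand and Perron (2002) proved that $c_0(p)=m_0(p)/\sqrt p$ is at least $1$ for every $p$. They also showed that it converges to $\kappa\approx1.15096$, where $\kappa^2$ is the real root of $s^3=s+1$. They gave three lower bounds for $c_0(p)$, and conjectured that $c_0(p)$ and the best of these bounds, $c_1(p)$, both increase with $p$. Dytso, Al, Poor and Shamai (2019) later obtained a lower bound and a limit for the analogous threshold in the capacity problem for a Gaussian channel. For large radii the least favourable prior occupies many spheres; see Barletta and Dytso (2026). We know of no earlier proof of the conjecture, and of no earlier result giving the second term of $m_0(p)^2$.

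In Section 2 we prove both parts of the conjecture (Theorem 5). Thus, if $\delta_{BU}$ is minimax for $m=c\sqrt p$ in one dimension, it is minimax for the same $c$ in all higher dimensions. In particular, the sufficient condition $m\le\sqrt p$ improves to $m\le m_0(1)\sqrt p$, and this constant cannot be increased. The proof places all dimensions on one probability space and uses no numerical evaluation.

In Section 3 we prove (Theorem 9) that

$$
\kappa^2p-\beta-\frac2p<m_0(p)^2<\kappa^2p-\beta+\frac2p\qquad\text{for all }p\ge1,
$$

with an explicit constant $\beta\approx0.42115$. This locates $m_0(p)$ with an error of order $p^{-3/2}$, whereas the limit $\kappa$ locates it only to within $o(\sqrt p)$. For example, $11.490<m_0(100)<11.493$. The cases $p\le4$ of the lower bound use the inequality $m_0(1)>1.05$, taken from Casella and Strawderman. We end with implications for the minimax risk and for the capacity threshold.

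## 2 Preliminaries and Monotonicity of $m_0(p)/\sqrt p$

Throughout, $m=c\sqrt p$, $s=c^2$ and $h=1/p$. We write $\rho_\nu=I_{\nu+1}/I_\nu$, where $I_\nu$ is the modified Bessel function of the first kind.

Under $P_\mu$, let $X_1,X_2,\ldots$ be independent $N(\mu,1)$ variables, and put $S_p=X_1^2+\cdots+X_p^2$. In every dimension, $\mu=0$ places the mean of $(X_1,\ldots,X_p)$ at the centre of the ball and $\mu=c$ places it on the boundary. Define

$$
A_p(s)=E_0\big[\rho_{p/2-1}^2(m\sqrt{S_p})\big],\qquad
B_p(s)=E_c\big[\rho_{p/2-1}^2(m\sqrt{S_p})\big],\qquad F_p=A_p+B_p .
$$

We rely on the following known criterion.

**Lemma 1.** (Berry, 1990; Marchand and Perron, 2002, Lemmas 2 and 3) The risk of $\delta_{BU}$ equals $m^2A_p(s)$ at the origin and $m^2\{1-B_p(s)\}$ on the boundary. The estimator is minimax if and only if $F_p(s)\le1$.

The function $\rho_{p/2-1}$ increases strictly from $0$ to $1$, and $S_p$ is stochastically increasing in $c$ under $P_c$. Hence $F_p$ increases continuously and strictly from $0$ to $2$, and $c_0(p)^2$ is the unique root of $F_p(s)=1$.

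The moment generating function of one coordinate of a uniform point on the unit sphere of $\mathbb R^p$ is

$$
\phi_p(t)=\Gamma(p/2)(2/t)^{p/2-1}I_{p/2-1}(t)=\prod_{k\ge1}\Big(1+\frac{t^2}{j_k^2}\Big),\tag{1}
$$

where the $j_k$ are the positive zeros of $J_{p/2-1}$ (Watson, 1944, §15.41). The Bessel recurrences give $\phi_p'=\rho_{p/2-1}\phi_p=(t/p)\phi_{p+2}$ and

$$
\rho_\nu(t)=\frac{t}{2\nu+2+t\rho_{\nu+1}(t)},\qquad
\rho_\nu'(t)=1-\rho_\nu^2(t)-\frac{2\nu+1}{t}\rho_\nu(t).\tag{2}
$$

For $y>0$, set

$$
v_p(y)=\sqrt y\,\rho_{p/2-1}(p\sqrt y),\qquad
w_p(y)=\sqrt y\,\rho_{p/2}(p\sqrt y),\qquad
v_\infty(y)=\frac{\sqrt{1+4y}-1}{2}.
$$

We drop the index $p$ when the dimension is fixed. By (2), $v(1+w)=y$ and

$$
2h(yv'-v)=y-v-v^2,\qquad 2hyw'=y-w-w^2.\tag{3}
$$

Differentiating these equations gives

$$
2hyv''=1-(1+2v)v',\qquad 2hyw''=1-(1+2h+2w)w'.\tag{4}
$$

In the next lemma, the inequality $v_p>v_\infty$ goes back to Amos (1974), and convexity of the kind used in part (c) goes back to Simpson and Spector (1984). We include proofs to cover all the orders that we need.

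**Lemma 2.**

(a) The function $v_p$ is increasing and strictly concave, with $v_p(0)=0$.

(b) For $y>0$, $v_p(y)$ is strictly decreasing in $p$, and $0<v_p(y)-v_\infty(y)<2h$.

(c) If $p\ge3$, then $(1+2v-h)v'\le1$ and $(1+2w-h)\,yw'\le w(1+w)$.

**Proof.** By (1), $v_p(y)=\sum_k 2py/(p^2y+j_k^2)$, which proves (a). In particular, $0<yv'<v$.

For (b) and (c) we use an elementary fact. Suppose that $g'=\alpha g+\gamma$ on $(0,\infty)$, where $\alpha$ and $\gamma$ are continuous and $\gamma\ge0$. If $g$ is positive near $0$, then an integrating factor shows that $g$ is positive everywhere.

Let $g=v_p-v_{p+1}$ and $\tilde h=1/(p+1)$. Since $v_p(y)=y-y^2/(1+2h)+O(y^3)$, the function $g$ is positive near $0$. By (3),

$$
2\tilde h(yg'-g)=-(1+v_p+v_{p+1})g+2(h-\tilde h)(v_p-yv_p'),
$$

so $g>0$ everywhere. The rest of (b) follows from $(v-v_\infty)(1+v+v_\infty)=2h(v-yv')$.

For (c), fix $\nu\ge1/2$ and let $n(t)=\nu+\frac12+t\rho_\nu(t)$. Then $n'\ge0$, and (2) gives $tn'=t^2+n-n^2+\nu^2-\frac14$. It follows that

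$$
\begin{aligned}
t(n-t)'&=(1-n-t)(n-t)+\nu^2-\tfrac14,\\
t(1-n')'&=-2n(1-n')+2(n-t),\\
tn'''&=-(1+2n)n''+2(1-n'^2).
\end{aligned}
$$

The functions $n-t$, $1-n'$ and $n''$ are positive at $0$. The elementary fact, applied to each in turn, shows that they stay positive. Thus, for $p\ge3$, both $v$ and $w$ are convex functions of $\sqrt y$. This means that $2yv''\ge-v'$ and $2yw''\ge-w'$. By (4),

$$
(1+2v-h)v'\le1,\qquad (1+2w+h)w'\le1 .
$$

To finish, multiply the second inequality by $y$ and substitute $y=w+w^2+2hyw'$ on the right. ∎

Put $Y_p=sS_p/p$ and $V_p=v_p(Y_p)$, so that

$$
A_p(s)=E_0[V_p^2/Y_p],\qquad B_p(s)=E_c[V_p^2/Y_p].
$$

Under $P_0$, $Y=Y_p$ has a gamma distribution with mean $s$ and variance $2hs^2$. For smooth $g$ with bounded derivative, integration by parts gives

$$
E_0[(Y-s)g(Y)]=2hs\,E_0[Yg'(Y)].\tag{5}
$$

**Lemma 3.** For all $p\ge1$ and $s>0$:

(a) $E_cV_p=s$ and $E_c[V_p\mid S_{p+1}]=V_{p+1}$;

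(b) $E_0[Y_p\mid S_{p+1}]=E_c[Y_p\mid S_{p+1}]=Y_{p+1}$;

(c) $A_p(s)=1-E_0[V_p]/s$.

**Proof.** Under $P_c$ and given $S_p$, the vector $(X_1,\ldots,X_p)$ has density proportional to $\exp(c\sum_{i\le p}x_i)$ on its sphere. With $t=m\sqrt{S_p}$, we therefore have

$$
E_c\Big[c\sum_{i\le p}X_i\,\Big|\,S_p\Big]=\frac{t\phi_p'(t)}{\phi_p(t)}=pV_p .
$$

By exchangeability and independence,

$$
V_p=cE_c[X_1\mid S_p]=cE_c[X_1\mid S_p,X_{p+1}].
$$

Since $S_{p+1}$ is a function of $(S_p,X_{p+1})$, the tower property gives (a). Part (b) follows from exchangeability.

For (c), apply (5) to $g(y)=v(y)/y$. By (3), $2hyg'=1-g-v^2/y$. Hence $E_0V_p-sE_0g=s\{1-E_0g-A_p(s)\}$, as required. ∎

We can now compare consecutive dimensions. At the boundary we use a conditional Cauchy–Schwarz inequality, as in the standard proof of Stam's (1959) inequality for Fisher information. At the centre we use the cut criterion of Karlin and Novikoff (1963), for densities whose ratio is log-concave, as in Whitt (1985).

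**Lemma 4.** For every $s>0$, both $A_p(s)$ and $B_p(s)$ are strictly decreasing in $p\ge1$. Their limits are

$$
A_\infty(s)=1-\frac{v_\infty(s)}s,\qquad B_\infty(s)=\frac{s}{1+s}.
$$

**Proof.** By Lemma 3(a,b) and the Cauchy–Schwarz inequality,

$$
V_{p+1}^2=\big(E_c[V_p\mid S_{p+1}]\big)^2\le Y_{p+1}\,E_c[V_p^2/Y_p\mid S_{p+1}].
$$

The inequality is strict, because $v_p(y)/y$ is strictly decreasing and the conditional law of $Y_p$ is not degenerate. Dividing by $Y_{p+1}$ and taking expectations gives $B_{p+1}(s)<B_p(s)$.

Next fix $z>0$. Let $f_0$ and $f_c$ be the densities on $(0,z)$ of $S_p$ given $S_{p+1}=z$, under $P_0$ and $P_c$ respectively. The likelihood ratio of $S_p$ at $x$ is $e^{-ps/2}\phi_p(\sqrt{psx})$, and that of $X_{p+1}^2$ is $e^{-s/2}\phi_1(\sqrt{sx})$. Hence

$$
\frac{f_c(x)}{f_0(x)}\ \propto\ \phi_p\big(\sqrt{psx}\big)\,\phi_1\big(\sqrt{s(z-x)}\big).
$$

By (1), this ratio is strictly log-concave in $x$. Both densities integrate to one, so $\{f_c>f_0\}$ is a nonempty interval $(x_1,x_2)$ with $0\le x_1<x_2\le z$.

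Let $\ell$ be the affine function that agrees with the strictly concave function $g(x)=v_p(sx/p)$ at $x_1$ and $x_2$. Then $(g-\ell)(f_c-f_0)$ is nonnegative on $(0,z)$ and positive on $(x_1,x_2)$. By Lemma 3(b) the two densities have the same mean, so $\int\ell\,(f_c-f_0)=0$. Therefore $\int gf_0<\int gf_c$. By Lemma 3(a), this says that

$$
E_0[V_p\mid S_{p+1}]<E_c[V_p\mid S_{p+1}]=V_{p+1}
$$

as functions of $S_{p+1}$. Integrating under $P_0$ gives $E_0V_p<E_0V_{p+1}$. Lemma 3(c) now yields $A_{p+1}(s)<A_p(s)$.

The limits were found by Marchand and Perron (2002, Lemma 8). They also follow from Lemma 2(b) and bounded convergence, since $Y_p\to s$ under $P_0$ and $Y_p\to s(1+s)$ under $P_c$. ∎

The lower bound $c_1(p)$ of Marchand and Perron is the positive root in $c$ of

$$
\rho_{p/2-1}^2(pc)+\rho_{p/2-1}^2\big(pc\sqrt{1+c^2}\big)=1.\tag{6}
$$

**Theorem 5.** The sequences $c_0(p)=m_0(p)/\sqrt p$ and $c_1(p)$ are strictly increasing in $p\ge1$.

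**Proof.** By Lemma 4, $F_{p+1}(c_0(p)^2)<F_p(c_0(p)^2)=1$. Hence $c_0(p+1)>c_0(p)$.

The left side of (6) is the sum of the values of $v_p^2(y)/y$ at $y=c^2$ and $y=c^2(1+c^2)$. It is strictly increasing in $c$, and strictly decreasing in $p$ by Lemma 2(b). The same argument therefore applies to $c_1(p)$. ∎

**Corollary 6.** Fix $q\ge1$ and $c>0$. Then $\delta_{BU}$ is minimax for $m=c\sqrt p$ in every dimension $p\ge q$ if and only if $c\le c_0(q)$. Moreover,

$$
m_0(1)\sqrt p\le m_0(p)<\kappa\sqrt p\qquad(p\ge1),
$$

and neither constant can be improved.

**Proof.** Combine Theorem 5 with the limit $c_0(p)\to\kappa$ (Marchand and Perron, 2002, Corollary 9). ∎

## 3 A Two-Term Formula for $m_0(p)^2$ and Implications for the Minimax Risk

We now measure the distances of $A_p$ and $B_p$ from their limits. Write

$$
u=v_\infty(s),\qquad r=1+2u=\sqrt{1+4s},
$$

so that $s=u(1+u)$. The leading terms of the two distances will be $h\,a(s)$ and $h\,b(s)$, where

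$$
a(s)=\frac{2u^4}{sr^3},\qquad b(s)=\frac{2s^3}{(1+s)^3(1+2s)}.
$$

Inside expectations, $v$, $w$ and their derivatives are evaluated at $Y=Y_p$.

**Lemma 7.** If $p\ge3$ and $0<s\le4/3$, then

$$
\frac{2hs^3}{(1+s)^3(1+2s+4h)}\le B_p(s)-B_\infty(s)\le\frac{2hs^2(s+h)}{(1+s)^3(1+2s-h)}.
$$

**Proof.** Put $\Delta=B_p(s)-B_\infty(s)$. By Lemma 3(a), $dQ=(v/s)\,dP_c$ defines a probability measure. Since $v(1+w)=Y$ and $E_cY=s(1+s)$, we have

$$
E_Qw=s,\qquad B_p(s)=sE_Q\big[(1+w)^{-1}\big].
$$

Under $Q$, the density of $Y$ is proportional to $y^{p/2}e^{-py/(2s)}\phi_{p+2}(p\sqrt y)$. Integration by parts gives

$$
2h\,E_Q[Yg'(Y)]=E_Q[(Y/s-1-2h-w)\,g(Y)].\tag{7}
$$

*Upper bound.* Take $g=(1+w)^{-2}$ in (7), and substitute $Y=w(1+w)+2hYw'$ on the right. This gives

$$
\frac{1+s}{s}\,\Delta=E_Q\Big[\frac{s-w}{1+w}\Big]
=2h\,E_Q\Big[\frac{Yw'(1+w+2s)}{(1+w)^3}-\frac{s}{(1+w)^2}\Big].
$$

With $\lambda=1-h\ge2/3$, Lemma 2(c) then yields

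$$
\Delta\le\frac{2hs}{1+s}\,E_Q\Phi(w),\qquad
\Phi(x)=\frac{x+x^2-\lambda s}{(\lambda+2x)(1+x)^2}.\tag{8}
$$

We claim that on $[0,\infty)$ the function $\Phi$ lies below its tangent line $\ell$ at $x=s$. We have $\Phi(s)>0$ and

$$
\frac{s\Phi'(s)}{\Phi(s)}=\frac{1+2s}{s+h}-\frac{2s}{\lambda+2s}-\frac{2s}{1+s}>2-\frac45-\frac87>0 .
$$

Dropping the two negative terms in this identity also gives

$$
-\ell(0)=s\Phi'(s)-\Phi(s)<\frac{s(\lambda+s)}{(\lambda+2s)(1+s)^2}<s .
$$

Consider the quartic polynomial

$$
P(x)=\ell(x)(\lambda+2x)(1+x)^2-(x+x^2-\lambda s).
$$

Its coefficients of $x^4$, $x^3$ and $x^0$ are

$$
2\Phi'(s),\qquad 2\Phi(s)+(4+\lambda-2s)\Phi'(s),\qquad \lambda\{\ell(0)+s\},
$$

and all three are positive. By Descartes' rule of signs, $P$ has at most two positive roots, counted with multiplicity. The double root at $s$ accounts for both, so $P\ge0$ on $[0,\infty)$. This proves the claim.

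Since $E_Qw=s$, it follows that $E_Q\Phi(w)\le\Phi(s)$. Substituting in (8) gives the upper bound.

*Lower bound.* Let $U=v-Y/(1+s)$. Then $E_cU=0$ and $\Delta=E_c[U^2/Y]$. The first three cumulants of $Y$ under $P_c$ are

$$
k_1=s(1+s),\qquad k_2=2hs^2(1+2s),\qquad k_3=8h^2s^3(1+3s).
$$

Taking $g=1$ in (7) gives $E_QY=s(1+s+2h)$. Hence $\operatorname{Cov}_c(v,Y)=2hs^2$ and

$$
\operatorname{Cov}_c(U,Y)=-\frac{2hs^3}{1+s}.
$$

For $\tau=E_cY^2/E_cY$,

$$
\begin{aligned}
E_c[Y(Y-\tau)^2]&=k_1k_2+k_3-k_2^2/k_1\\
&=2hs^3\Big\{(1+s)(1+2s)+2h\,\frac{1+4s+2s^2}{1+s}\Big\}\\
&\le2hs^3(1+s)(1+2s+4h).
\end{aligned}
$$

The Cauchy–Schwarz inequality $\operatorname{Cov}_c(U,Y)^2\le\Delta\,E_c[Y(Y-\tau)^2]$ completes the proof. ∎

**Lemma 8.** Let $p\ge5$ and $1.15\le s\le4/3$, and put $\varepsilon=A_p(s)-A_\infty(s)-h\,a(s)$. Then $\varepsilon\le h^2/3$. If also $s\ge1.3$, then $\varepsilon\ge-0.44\,h^2$.

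**Proof.** Let $\bar v=E_0v$, $D=E_0[Yv']$ and $d=u-\bar v$. By Lemmas 3(c) and 4, $d=s\{A_p(s)-A_\infty(s)\}$ and $0<d<u$. Note that $s-\bar v-\bar v^2=d(r-d)$. Taking expectations in (3) therefore gives

$$
T:=\frac{d(r-d)}{2h}=D-\bar v+\frac{\operatorname{Var}_0(v)}{2h}.
$$

Put $T_0=s/r+s^2/r^2-u=u^4/r^2$. Then

$$
sr\,\varepsilon=2h(T-T_0)+d^2.\tag{9}
$$

We bound the variance on both sides. By (5), $\operatorname{Cov}_0(Y,v)=2hsD$, so the Cauchy–Schwarz inequality gives $\operatorname{Var}_0(v)\ge2hD^2$. In the other direction, a gamma variable $Z$ of unit scale and any shape satisfies the Poincaré inequality $\operatorname{Var}g(Z)\le E[Zg'(Z)^2]$. This follows by expanding $g$ in Laguerre polynomials; see also Cacoullos and Papathanasiou (1985). With $Z=Y/(2hs)$ it gives $\operatorname{Var}_0(v)\le2hs\,E_0[Yv'^2]$. Thus

$$
D+D^2-u\le T\le D+sE_0[Yv'^2]-u+d.\tag{10}
$$

On the stated range we have $h\le1/5$, $u\ge0.68$, $r\ge2.36$, $s/r\le0.53$ and $T_0\le0.053$.

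*Upper bound.* By (3), $y=v(1+v-2h)+2hyv'$. Together with Lemma 2(c), this gives

$$
yv'\le\psi(v),\qquad yv'^2\le\frac{\psi(v)}{1+2v-h},\qquad
\text{where }\ \psi(x)=\frac{x(1+x-2h)}{1+2x-3h}.
$$

Both bounds are increasing concave functions of $v\ge0$. Indeed, with $\xi=1+2v-2h>h$ and $K=(1-h)(1-3h)>0$, they equal

$$
\frac14\Big(\xi+h-\frac{K}{\xi-h}\Big)\qquad\text{and}\qquad\frac14\Big(1-\frac{K}{\xi^2-h^2}\Big).
$$

Jensen's inequality, $\bar v<u$ and (10) now give

$$
T\le\psi(u)\Big(1+\frac{s}{r-h}\Big)-u+d .
$$

Since $\psi(u)=s/r+hu(1-u)/\{r(r-3h)\}$, we obtain

$$
T-T_0\le d+h\Big\{\frac{u(1-u)}{r(r-3h)}\Big(1+\frac{s}{r-h}\Big)+\frac{s^2}{r^2(r-h)}\Big\}\le d+\frac h4 .
$$

In the last step, the two terms in braces are at most $0.10$ and $0.14$.

It follows that $d(r-d-2h)\le2h(T_0+h/4)\le0.206\,h$. Since $r-d-2h>1+u-2h\ge1.28$, we get $d<h/6$. By (9),

$$
\varepsilon\le\frac{h^2}{sr}\Big(\frac13+\frac12+\frac1{36}\Big)<\frac{h^2}3 .
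$$

*Lower bound.* Applying (5) to $g=v'$ and using (4) gives $D/s=1-2E_0[vv']$. By Lemma 2(c) and Jensen's inequality,

$$
E_0[vv']\le E_0\Big[\frac{v}{1+2v-h}\Big]\le\frac{u}{r-h}.
$$

Hence

$$
D\ge\frac{s(1-h)}{r-h}=\frac sr-\eta,\qquad \eta=\frac{hs(r-1)}{r(r-h)}.
$$

By (10), $T-T_0\ge-(1+2s/r)\eta$. Then (9) gives

$$
\varepsilon\ge-2h^2\Big(1+\frac{2s}r\Big)\frac{r-1}{r^2(r-h)}.
$$

For $s\ge1.3$ we have $r\ge2.48$ and $(r-1)/r^2\le0.241$. The right side is then at least $-2(2.06)(0.241)h^2/2.28$, which exceeds $-0.44\,h^2$. ∎

Let $\sigma=\kappa^2=1.324717\ldots$, so that $\sigma^3=\sigma+1$, and define

$$
\beta=\frac{2(\sigma+2)}{2\sigma+3}\Big\{\frac{\sigma^4}{(\sigma+2)^3}+\frac1{2\sigma+1}\Big\}\approx0.42115 .
$$

**Theorem 9.** For every $p\ge1$,

$$
\big|\,m_0(p)^2-\kappa^2p+\beta\,\big|<\frac2p .
$$

Thus $\delta_{BU}$ is minimax if $m^2\le\kappa^2p-\beta-2/p$, and is not minimax if $m^2\ge\kappa^2p-\beta+2/p$.

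**Proof.** Suppose first that $p\le4$. Corollary 6 and the inequality $m_0(1)>1.05$ (Casella and Strawderman, 1981) give

$$
\beta-\frac2p<0<\sigma p-m_0(p)^2<0.223\,p<\beta+\frac2p ,
$$

which is the assertion.

Now let $p\ge5$. Put $F_\infty=A_\infty+B_\infty$ and $G=a+b$. Differentiation gives

$$
F_\infty'(s)=\frac{4}{r(1+r)^2}+\frac1{(1+s)^2},\qquad
F_\infty''(s)=-\frac{8(1+3r)}{r^3(1+r)^3}-\frac2{(1+s)^3},
$$

$$
\frac{a'(s)}{a(s)}=\frac1r\Big(\frac3{ur}-\frac1{1+u}\Big),\qquad
\frac{b'(s)}{b(s)}=\frac3{s(1+s)}-\frac2{1+2s}.
$$

At $s=\sigma$ we have $u=1/\sigma$, $1+u=\sigma^2$ and $1+s=\sigma^3$. Hence $F_\infty(\sigma)=1$, and

$$
f:=F_\infty'(\sigma)=\frac{2\sigma+3}{\sigma^6(\sigma+2)}>0.314,
$$

$$
G(\sigma)=\frac2{\sigma^2(\sigma+2)^3}+\frac2{\sigma^6(2\sigma+1)}=\beta f<0.133 .
$$

The derivative formulas show that $F_\infty$ is concave and that $a$ and $b$ are increasing on $[1.15,\sigma]$. On $[1.3,\sigma]$ they give $F_\infty''\ge-0.28$, $a'/a<1/2$ and $b'/b<1/2$, so that $G'<0.07$ there.

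For $1.15\le s\le\sigma$, Lemma 7 and the inequality $s^2/(1+s)^3\le4/27$ give

$$
-\frac{4b(s)}{1+2s}\,h^2\le B_p(s)-B_\infty(s)-h\,b(s)
\le\frac{2s^2(1+3s)\,h^2}{(1+s)^3(1+2s)(1+2s-h)}\le0.15\,h^2 .
$$

Since $b(s)\le0.102$, the left side is at least $-0.12\,h^2$ when $s\ge1.3$. Adding the bounds of Lemma 8, we obtain

$$
F_p(s)\le F_\infty(s)+hG(s)+0.5\,h^2\qquad(1.15\le s\le\sigma),\tag{11}
$$

$$
F_p(s)\ge F_\infty(s)+hG(s)-0.56\,h^2\qquad(1.3\le s\le\sigma).\tag{12}
$$

Let $s_\pm=\sigma-\beta h\pm2h^2$. Because $h\le1/5$, we have $1.15<s_-<\sigma$ and $1.3<\sigma-\beta^2/8\le s_+<\sigma$.

By (11), the concavity of $F_\infty$ and the monotonicity of $G$,

$$
F_p(s_-)\le1-f(\beta h+2h^2)+\beta fh+0.5\,h^2=1-(2f-0.5)h^2<1 .
$$

By (12) and Taylor's theorem, using $0<\sigma-s_+<\beta h$,

$$
\begin{aligned}
F_p(s_+)&\ge1-f(\beta h-2h^2)-0.14\,\beta^2h^2+h(\beta f-0.07\,\beta h)-0.56\,h^2\\
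&\ge1+(2f-0.62)h^2>1 .
\end{aligned}
$$

The root $m_0(p)^2/p$ of $F_p=1$ therefore lies strictly between $s_-$ and $s_+$. Multiplying by $p$ proves the theorem. ∎

**Remark 10 (The minimax risk).** Fix $q\ge1$ and $0<c\le c_0(q)$, and let $M_p$ be the minimax risk on the ball of radius $c\sqrt p$ in $\mathbb R^p$. By Corollary 6 and Lemma 1, $M_p=ps\{1-B_p(s)\}$ for $p\ge q$. Lemma 4 then shows that $M_p/p$ increases strictly to $s/(1+s)$ over these dimensions. Since $s<\kappa^2<4/3$, Lemma 7 gives, for $p\ge\max(q,3)$,

$$
\frac{2s^4}{(1+s)^3(1+2s+4/p)}\le\frac{ps}{1+s}-M_p\le\frac{2s^3(s+1/p)}{(1+s)^3(1+2s-1/p)}.
$$

These bounds determine $M_p$ to within $O(1/p)$. For $m=\sqrt p$ the middle term tends to $1/12$, while the inequality of Marchand (1993) bounds it by $1/2$.

**Remark 11 (The capacity threshold).** Consider the $p$-dimensional Gaussian channel with identity noise covariance and inputs of norm at most $m$. Dytso et al. (2019, Theorem 2) show that the uniform input on the boundary sphere achieves capacity if and only if $m\le\bar R_p$. In our notation, $\bar R_p$ is determined by

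$$
\int_0^1F_p\big(\gamma\bar R_p^{\,2}/p\big)\,d\gamma=1 .
$$

Lemma 4 holds for every $s>0$, so the argument of Theorem 5 shows that $\bar R_p/\sqrt p$ is strictly increasing too. The sufficient condition $m\le\sqrt p$ in their theorem can therefore be replaced by $m\le\bar R_1\sqrt p$, where the constant $\bar R_1\approx1.6659$ is optimal.
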